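# Minimal Change and Maximum Entropy Updating

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Hunter proposed that causal information be assimilated by applying maximum entropy updating to similarity orderings of possible worlds. He left open what makes one world more similar than another. This paper shows that, in a large-language limit, his method supplies an answer. Fix a finite, acyclic, deterministic causal model and add $m$ two-valued variables known to have no causal connections. Update the uniform prior over orderings on all the counterfactuals to which the enlarged model is committed. With probability $1-O(1/m)$, the worlds of the original model are then ranked by one explicit distance: the length of the longest sequence of corrections leading back to the actual world. We find the exact order of magnitude of the probability of every ordering of these worlds. A counterfactual about the original variables, with any consistent Boolean antecedent, has limiting probability one exactly when Lewis's truth condition holds for this distance. For an isolated two-valued cause with an uncertain effect, the same limit makes counterfactual dependence as improbable as the data allow. When the effect is also two-valued, this is the monotonicity assumption used to identify probabilities of causation.

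**KEYWORDS:** *maximum entropy inference, counterfactuals, minimal change, causal models, probabilities of causation, linear extensions*

## INTRODUCTION

On the theories of Stalnaker [1] and Lewis [2], a counterfactual is evaluated at the most similar worlds in which its antecedent holds. The measure of similarity has to come from elsewhere. Lewis [3] fitted a list of priorities to intuitions about cases. In artificial intelligence, Winslett [4] compared sets of changed facts by inclusion, while Dalal [5] and Forbus [6] counted them. Pearl's causal models [7] need no such measure, but they directly evaluate only antecedents that assign values to variables. Extensions to disjunctive antecedents have required further postulates (Briggs [8], Pearl [9], Rosella and Sprenger [10]). Galles and Pearl [11] and Halpern [12] showed that an acyclic causal model can be represented by similarity orderings. There are usually many such orderings, however, and they disagree about disjunctions.

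Hunter [13] put a probability measure on the set of all orderings and updated it by maximum entropy (MAXENT). His purpose was to show that information about an effect need not disturb the probabilities of its causes, a question pursued by other means by Lukasiewicz [14] and Janzing [15]. His construction also allows a different question: once the causal information is in, what does MAXENT say about similarity itself?

This paper proves three claims. Each concerns a fixed finite acyclic system, a uniform prior, and a growing number of two-valued variables known to be causally unconnected. (1) Almost all orderings that agree with a causal model rank the system's worlds by a single distance, which can be computed from the model. (2) In consequence, the counterfactuals that MAXENT makes almost certain are exactly those true in Lewis's sense for that distance. (3) When the mechanism linking one two-valued cause to its effect is uncertain, MAXENT minimizes the probability that the cause makes a difference.

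The next section reviews MAXENT over orderings. The third section shows what a causal model leaves undecided. The fourth defines the distance and states the main theorems. The fifth treats probabilities of causation, and the last considers an objection and some limitations. The theorems are proved in the appendix.

## MAXIMUM ENTROPY OVER ORDERINGS

A *world* assigns a value to each of finitely many variables, each with a finite range. A proposition is a set of worlds. An *ordering* lists every world once, and its first member is taken to be actual. For nonempty $A$, the counterfactual $A\,\Box\!\!\to C$ is true in an ordering if the first $A$-world on the list is a $C$-world.

Following Hunter, we take orderings as the points of the probability space. The prior is uniform, so MAXENT selects the measure of greatest entropy that satisfies the constraints. If the constraints say only that certain counterfactuals have probability one, the posterior is uniform on the orderings in which they are all true.

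## A PUZZLE ABOUT SIMILARITY

### Causal Models

A *causal model* $M$ consists of a directed acyclic graph on the variables and, for each variable, an equation giving its value as a function of its parents. The equation of a parentless variable gives a constant. Write $W$ for the set of worlds.

Let $\mathbf x$ assign values to some of the variables, possibly none. Exactly one world $w_{\mathbf x}$ satisfies both $\mathbf x$ and the equations of the remaining variables. According to the model, this world would result if $\mathbf x$ were the case. An ordering *agrees with* $M$ if, for every $\mathbf x$, its first $\mathbf x$-world is $w_{\mathbf x}$.

Agreement is stronger than the constraints in Hunter's main theorem. It extends what he calls the strong sense of a counterfactual: given values of the parents would produce the stated effect whatever values the other variables were given.

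If a variable violates its equation at $w$, we may reset it to the value the equation prescribes and leave the others alone. Call this a *correction*. List the variables with parents before children. A correction removes one violation and affects only violations later in the list, so every sequence of corrections terminates. Write $v\le w$ if $v$ can be reached from $w$ by zero or more corrections. This is a partial order, the *causal order*, and its least element is the actual world. (Formally it is the order defined by improving flips in a preference network [16].)

**LEMMA 1.** *An ordering agrees with $M$ if and only if it is a linear extension of the causal order.*

*Proof.* Suppose the ordering agrees with $M$ and $v$ comes from $w$ by one correction. Let $\mathbf x$ fix every other variable as in $w$. Then $v=w_{\mathbf x}$, so $v$ precedes $w$. Conversely, in a linear extension the first $\mathbf x$-world cannot violate the equation of a variable left free by $\mathbf x$, since a correction would give an earlier $\mathbf x$-world. □

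### What the Model Leaves Open

Consider a variant of the party example in [13]. Al and Bill each decide independently to stay home, and Clyde goes just in case Al does. Let $A$, $B$, and $C$ say that Al, Bill, and Clyde go. If Al *or* Bill had gone, would Clyde have stayed home?

Fourteen orderings of the eight worlds agree with this model. In ten the answer is yes, and in four it is no. Counting violated equations does not decide the matter, since sending either man to the party takes one violation. MAXENT gives the answer yes a probability of $5/7$, and it seems that no definite standard of similarity has emerged.

But the description omits much that is known. There are many other matters, such as the outcomes of distant coin tosses, that would have been the same whoever had gone, and that would not have affected who went. These facts are counterfactuals too, and they constrain the ordering.

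## THE SIMILARITY RANKING SELECTED BY MAXENT

Let $M_m$ be the result of adding to $M$ two-valued variables $Z_1,\dots,Z_m$ with no parents, no children, and equations $Z_i=0$. Call them *bystanders*. Let $\mathrm{Prob}_m$ be the MAXENT posterior, over orderings of the enlarged worlds, under the constraint that the ordering agrees with $M_m$.

Each such ordering *induces* an ordering of $W$: ignore the bystanders and list the members of $W$ by first occurrence. The induced ordering agrees with $M$, and it determines every counterfactual about the original variables.

Define the *causal distance* of a world $w\in W$ by

$$d(w)=\text{the length of the longest sequence of corrections starting at }w.$$

For an ordering $\sigma$ of $W$, put

$$\kappa(\sigma)=\sum_{w\in W}\Big(d(w)-\min\{d(v): v=w\text{ or }v\text{ follows }w\text{ in }\sigma\}\Big).$$

Thus $\kappa(\sigma)$ is a nonnegative integer, and it is zero exactly when $\sigma$ lists the worlds by nondecreasing distance. We write $f\asymp g$ if $f/g$ lies between positive constants that depend only on $M$.

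**THEOREM 1.** *Let $M$ be a finite acyclic causal model, and let $\sigma$ be an ordering of $W$ that agrees with $M$. Then, for $m\ge1$,*

$$\mathrm{Prob}_m(\text{the induced ordering is }\sigma)\asymp m^{-\kappa(\sigma)}.$$

So with probability $1-O(1/m)$ the worlds appear in order of causal distance, and every way of breaking ties keeps a probability bounded away from zero. The constraints mention no numerical distance. It arises from the counting of orderings.

For nonempty $A\subseteq W$, let $d(A)$ be the least distance of an $A$-world, and call the $A$-worlds at that distance *nearest*. Call an $A$-world a *candidate* if no other $A$-world lies below it in the causal order.

**THEOREM 2.** *Let $M$ be as in Theorem 1, and let $A,C\subseteq W$ with $A$ nonempty. If no candidate lies in $C$, then $\mathrm{Prob}_m(A\,\Box\!\!\to C)=0$. Otherwise*

$$\mathrm{Prob}_m(A\,\Box\!\!\to C)\asymp m^{-r},\qquad r=\min_{\text{candidates }w\in C}\ \sum_{v\le w}\max\{0,\,d(v)-d(A)\}.$$

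*In particular, the probability is (i) $1-O(1/m)$ if every nearest $A$-world is a $C$-world, (ii) $O(1/m)$ if none is, and (iii) bounded away from both zero and one otherwise.*

Clause (i) is Lewis's truth condition. No other ranking of worlds has this relation to MAXENT, as one sees by taking $A$ to contain just two worlds. The verdicts can also be found without leaving the small space $W$, since $d(w)$ is one more than the greatest distance of a world obtained from $w$ by a single correction, or zero if there is no such world.

### Computing the Distance

Suppose the variables take values 0 and 1, and each equation is the sum of the parents and a constant, modulo 2. This includes forests in which each effect copies or negates its cause. Let $\pi(X)$ be the number of directed paths starting at $X$, including the path of length zero. Then

$$d(w)=\sum_{X\text{ violates its equation at }w}\pi(X).$$

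Indeed, correcting $X$ switches each child between violating and satisfying its equation, and $\pi(X)$ exceeds the sum of $\pi$ over the children by one. So each correction lowers the right side by at least one. Correcting the last violating variable lowers it by exactly one.

With no arrows at all, the causal order is Winslett's inclusion order and $d$ is the Hamming distance used by Dalal and Forbus. MAXENT thus leads from the first notion of minimal change to the second. In a forest, a violation costs one unit for itself and one for each variable downstream of it. The preference for late and small departures from law, which Lewis [3] postulated, receives a definite rate of exchange.

For the party, the distances are as follows.

| World | $\bar A\bar B\bar C$ | $\bar A\bar BC$ | $\bar AB\bar C$ | $\bar ABC$ | $A\bar BC$ | $A\bar B\bar C$ | $ABC$ | $AB\bar C$ |
|---|---|---|---|---|---|---|---|---|
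| $d$ | 0 | 1 | 1 | 2 | 2 | 3 | 3 | 4 |

Had Al or Bill gone, it would almost certainly have been Bill, and Clyde would have stayed home. The contrary answer has probability of order $1/m$.

### Uncertain Mechanisms

An ordering agrees with at most one model on a given graph, since the equations can be read off from it. Suppose the constraints require agreement with some such model and otherwise concern only the probabilities of the models. Entropy is then greatest when the orderings agreeing with any one model are equally probable. Theorems 1 and 2 therefore hold conditionally on each model of positive probability.

## PROBABILITIES OF CAUSATION

Experiments do not determine the probabilities of the models. Let $X$ be a cause with values 0 and 1, and let $Y$ be its effect. Write $Y_i$ for the value of $Y$ in the first world where $X=i$. An experiment can reveal the distributions of $Y_0$ and of $Y_1$. In general it does not reveal the probability that $Y_0\ne Y_1$, that is, that $X$ makes a difference.

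**THEOREM 3.** *Let the graph consist of the arrow $X\to Y$ and $m$ isolated two-valued variables, where $X$ is two-valued and $Y$ has a fixed finite range. Fix distributions $p_0,p_1$ on that range. Apply MAXENT to the constraints that the ordering agrees with some model on this graph and that*

$$\mathrm{Prob}(X=i\ \Box\!\!\to Y=y)=p_i(y)\quad\text{for all }i,y.$$

*The distribution of $X$ may be prescribed as well. In the posterior, $X$ is independent of $(Y_0,Y_1)$, and as $m\to\infty$,*

$$\mathrm{Prob}(Y_0\ne Y_1)\to\tfrac12\sum_y|p_1(y)-p_0(y)|.$$

*This is the least value compatible with $p_0$ and $p_1$.*

Suppose $Y$ also takes values 0 and 1. Abbreviate $p_i(1)$ to $p_i$, and suppose that $p_1\ge p_0$, $p_1>0$, and $\mathrm{Prob}(X=1)>0$. The theorem says that the probability that the cause *prevents* the effect tends to zero. Consequently,

$$\mathrm{Prob}(X=0\ \Box\!\!\to Y=0\mid X=1,\,Y=1)\to\frac{p_1-p_0}{p_1}.$$

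This is the excess risk ratio. Its standard derivation as the probability of causation assumes monotonicity, the absence of prevention (Tian and Pearl [17]). Here monotonicity is a conclusion.

Entropy can instead be maximized directly over the possible equations, as by Sani, Mastakouri, and Janzing [18]. In the present case that makes $Y_0$ and $Y_1$ independent and gives the answer $1-p_0$. The difference arises because a model in which the cause is idle agrees with far more orderings than one in which it matters.

## DISCUSSION

Hunter allowed that the similarity relation might have to be explained in causal terms. Theorems 1 and 2 show how such an explanation can go within his framework. A causal model fixes a partial order, and MAXENT, given many bystanders, turns it into a ranking.

One might object that unconnected variables ought to make no difference. Merely adding them to the language makes none, since a uniform ordering of the enlarged worlds induces a uniform ordering of $W$. What matters is the information that they are unconnected. Whether that information should matter is a question about MAXENT as a norm, which the theorems do not settle. The limiting ranking is at least stable under more information of the same kind. If another finite model, unconnected with $M$, is adjoined to it, the two distances add, and the ranking of $W$ is unchanged. Defining an inference method by a limit of growing languages also has precedent (see Paris [19]).

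There are three limitations. First, the model is fixed while the number of bystanders grows. We have not treated a growing background with causal connections of its own, and the constants may be large. Second, in case (iii) of Theorem 2 we do not determine a limiting probability or prove that one exists. Third, Theorem 3 concerns a single two-valued cause. We do not claim that, with several causes, the stronger constraints used here preserve their joint distribution as Hunter's constraints do.

## APPENDIX

Let $P$ be any finite partially ordered set with a least element $0$. Let $d(p)$ be the length of the longest chain from $0$ to $p$, and let $D=\max d$. Put $R=P\times2^{\{1,\dots,m\}}$ with the product order, $N=|R|$, and $n_k=\binom mk$. When $P$ is the causal order of $M$, the causal order of $M_m$ is $R$. By Lemma 1, $\mathrm{Prob}_m$ is then uniform on the linear extensions of $R$.

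The main task is to show that the expected position of $(p,\emptyset)$ has order $m^{d(p)}$. Estimates of the total number of linear extensions, such as Brightwell and Tetali's [20] for the Boolean lattice, are too coarse to locate individual elements. We use Stanley's order and chain polytopes [21]. The windows and volume ratios below are also used by Aires and Kahn [22], and Chan and Pak [23] prove related comparisons under deletion of elements.

Constants implicit in $\lesssim$, $\gtrsim$, $\asymp$, and $O(\cdot)$ depend only on $P$ unless stated otherwise. We assume throughout that $m$ is sufficiently large. Smaller $m$ affect only the constants in Theorems 1 and 2.

### Preliminaries

**LEMMA 2.** *Let $f,f_1,\dots,f_r$ be nonnegative concave functions with positive means on a convex body carrying the uniform measure. Then $\Pr(f\le\varepsilon Ef)\le5\varepsilon$. Moreover, with constants depending only on $r$,*

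$$E\prod_i f_i\asymp\prod_i Ef_i,\qquad E\min_i f_i\asymp\min_i Ef_i.$$

*Proof.* Berwald's inequality [24] gives $Ef^r\le r!\,(Ef)^r$. The case $r=2$ and the Paley–Zygmund inequality give $\Pr(f\ge Ef/2)\ge1/8$. By the Brunn–Minkowski inequality, $\Pr(f\ge t)$ is log-concave in $t$, and it equals one at $t=0$. Hence $\Pr(f\ge\varepsilon Ef)\ge8^{-2\varepsilon}\ge1-5\varepsilon$ for $\varepsilon\le1/2$, which yields the first claim.

It follows that, with probability at least $1/2$, every $f_i$ is at least $Ef_i/(10r)$. This gives both lower bounds. The upper bound for the product follows from the inequalities of Hölder and Berwald. That for the minimum is immediate. □

For $U\subseteq R$, let $\mathcal O(U)$ be the convex body of order-preserving maps $F:U\to[0,N]$. Write $V(U)$ for its volume, and $\Pr_U$ and $E_U$ for probability and expectation under the uniform measure on it. The subscript $R$ is omitted. Sorting the values of a uniform $F\in\mathcal O(R)$ gives a uniform linear extension.

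For $x\in U$, let $\ell_x$ be the largest value of $F$ strictly below $x$, or $0$ if there is none. Let $u_x$ be the smallest value strictly above $x$, or $N$ if there is none. Given the other coordinates, $F(x)$ is uniform on the *window* $[\ell_x,u_x]$. Its length $w_x$ is concave and almost everywhere positive on $\mathcal O(U-x)$. Define

$$a(x)=EF(x),\qquad g_U(x)=\frac{V(U-x)}{V(U)}=\frac1{E_{U-x}w_x}.$$

Note that $a(x)\le Eu_x\le2a(x)$.

We need three facts about deletion. First, if $f$ is nonnegative and concave on $\mathcal O(U-x)$, Lemma 2 gives

$$E_Uf=\frac{E_{U-x}[fw_x]}{E_{U-x}w_x}\asymp E_{U-x}f.\tag{1}$$

Second, deleting an element $y\ne x$ can only enlarge the window of $x$. Applying (1) to the enlarged window gives

$$g_{U-y}(x)\lesssim g_U(x).\tag{2}$$

Third, if $h,t\ge0$ depend only on coordinates other than $x$, integration over $F(x)$ gives

$$E_U\big[h\,\mathbf 1\{F(x)\le t\}\big]\le g_U(x)\,E_{U-x}[ht].\tag{3}$$

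Now take $U=R$. Put $\xi_x=F(x)-\ell_x$, and let $\nu(x)$ be the number of elements $z\le x$.

**LEMMA 3.** *(a) For any set $J\subseteq R$, $\;E\exp\big(\tfrac12\sum_{x\in J}g(x)\xi_x\big)\le2^{|J|}$.*

*(b) $E\xi_x\ge1/(2g(x))$ and $a(x)\le\nu(x)/g(x)$.*

*Proof.* By Stanley's transfer theorem [21], $(\xi_x)_{x\in R}$ is uniform on the convex body of nonnegative vectors whose sum along every chain is at most $N$. We apply an argument of Bobkov and Nazarov [25].

Fix numbers $\alpha_x\ge0$ and put $\Psi(t)=\Pr(\xi_x\ge t\alpha_x\text{ for all }x)$. This function is log-concave, and $\Psi(0)=1$. For fixed $R$, as $s\to0$,

$$\Pr(\xi_x<s)=g(x)E_{R-x}\min(s,w_x)=g(x)s+o(s).$$

The probability that two given coordinates are both below $s$ is $o(s)$. Hence $\Psi'(0)=-\sum_x g(x)\alpha_x$, and log-concavity gives

$$\Pr(\xi_x\ge\alpha_x\text{ for all }x)\le\exp\Big(-\sum_xg(x)\alpha_x\Big).\tag{4}$$

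For (a), write each factor as $1+\int_0^\infty\frac12e^{t/2}\,\mathbf 1\{g(x)\xi_x\ge t\}\,dt$ and expand the product. By (4), each of the $2^{|J|}$ terms has expectation at most one.

For (b), we have $E\xi_x=E_{R-x}w_x^2/(2E_{R-x}w_x)\ge1/(2g(x))$. Next condition on all coordinates except the $\nu(x)-1$ strictly below $x$. Multiplying these by $s\in[0,1]$ maps their permitted region into the part of it where $\ell_x\le sF(x)$. That event therefore has conditional probability at least $s^{\nu(x)-1}$. Integrating over $s$ gives $E\xi_x\ge a(x)/\nu(x)$. Finally, (4) gives $E\xi_x\le1/g(x)$. □

By symmetry, $a(p,S)$ and $g(p,S)$ depend only on $p$ and $k=|S|$. Write them as $a(p,k)$ and $g(p,k)$, and put $G(p,k)=n_kg(p,k)$.

For $y=(q,S)$ with $|S|=k\ge1$, let $\varepsilon(q,k)$ be the $\Pr_{R-y}$-probability that $\ell_y$ is attained at an element $(p,S)$ with $p<q$. Otherwise it is attained at some $(q,S-i)$. The next lemma is a form of the flow property of linear extensions (Edelman, Hibi, and Stanley [26]; Sidorenko [27]).

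**LEMMA 4.** *For $1\le k\le m$, $\;G(q,k-1)\ge(1-\varepsilon(q,k))\,G(q,k)$.*

*Proof.* Suppose $y$ covers $x$. Consider the sets $\{F\in\mathcal O(R-y):F(x)=\ell_y\}$ and $\{F\in\mathcal O(R-x):F(y)=u_x\}$. Each arises from $\{F\in\mathcal O(R):F(x)=F(y)\}$ by omitting one of the two equal coordinates. So they have the same volume, which we write as $\varphi(x,y)V(R)$.

Ties have measure zero, so $\sum_y\varphi(x,y)\le g(x)$. For $y=(q,S)$ we likewise have $\sum_{i\in S}\varphi((q,S-i),y)=(1-\varepsilon(q,k))g(y)$. Sum this over all $S$ of size $k$. □

### No World Comes Too Late

Put $K=\lfloor m/2\rfloor$ and $s_k=n_0+\dots+n_k$.

**LEMMA 5.** *For all $q\in P$ and $0\le k\le K$, $\;G(q,k)\gtrsim m^{-d(q)}$.*

*Proof.* The proof is by induction on $d(q)$.

*Basis case.* Since $\varepsilon(0,k)=0$, Lemma 4 shows that $G(0,k)$ is nonincreasing in $k$. Take a chain of elements $(0,S)$ with $|S|=K,\dots,m$. The sum of $\xi$ along it is at most $N$. By Lemma 3(b),

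$$N\ge\sum_{j\ge K}\frac{n_j}{2G(0,j)}\ge\frac{2^{m-2}}{G(0,K)}.$$

Thus $G(0,k)\ge1/(4|P|)$ for $k\le K$.

*Inductive step.* Assume the bound for all elements strictly below $q$. We first show that

$$a(p,k)\lesssim m^{d(p)}s_k\log(k+2)\qquad(p<q,\ k\le K).\tag{5}$$

Let $x=(p,S)$ with $|S|=k$. Consider all descending chains $x=x_0,x_1,\dots,x_j$, of any length, in which each element covers the next. Let $T$ be the largest average of $g(x_i)\xi_{x_i}$ over such a chain. There are at most $\Delta^j$ chains with $j$ steps, where $\Delta=k+|P|$. Lemma 3(a) and Markov's inequality give

$$\Pr(T\ge t)\le\sum_{j\ge0}\Delta^j\,(2e^{-t/2})^{j+1}.$$

Hence $\Pr(T\ge t)\le4\Delta e^{-t/2}$, and $ET\lesssim\log(k+2)$.

Now descend from $x$ to the least element, always moving to the lower cover with the largest value of $F$. Along this chain, $F(x)=\sum_i\xi_{x_i}$. At most $D$ of its steps change the first coordinate. The inductive hypothesis therefore gives

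$$1/g(x_i)\lesssim m^{d(p)}\mu_i,\qquad\mu_i=n_{\min(k,\,k+D-i)}.$$

The $\mu_i$ are nonincreasing and sum to at most $(D+1)s_k$. Summation by parts gives $\sum_i\mu_ig(x_i)\xi_{x_i}\le T\sum_i\mu_i$. Taking expectations proves (5).

Next we bound $\varepsilon(q,k)$. Let $y=(q,S)$. If $\ell_y$ is attained at $z=(p,S)$, then $F(q,S-i)\le F(z)$ for every $i\in S$. For $k\ge2$, choose two of these elements, $x$ and $x'$. Apply (3) twice, and then use (2), Lemma 2, and (1):

$$\begin{aligned}\Pr\nolimits_{R-y}\big(F(x)\le F(z),\ F(x')\le F(z)\big)&\le g_{R-y}(x)\,g_{R-y-x}(x')\,E_{R-y-x-x'}F(z)^2\\&\lesssim\big(g(q,k-1)\,a(p,k)\big)^2.\end{aligned}$$

For $k=1$, a single application gives the same bound without the square. Put

$$H_k=m^{d(q)}G(q,k),\qquad\eta_k=\frac{s_k\log(k+2)}{m\,n_{k-1}}.$$

Summing over $p<q$, and using (5) with $d(p)\le d(q)-1$, we obtain

$$\varepsilon(q,1)\lesssim H_0\eta_1,\qquad\varepsilon(q,k)\lesssim(H_{k-1}\eta_k)^2\quad(2\le k\le K).\tag{6}$$

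We claim that $\eta_1+\sum_{k=2}^K\eta_k^2=O(1)$. Since $n_{j-1}/n_j=j/(m-j+1)$ increases with $j$, the ratio $s_k/n_k$ increases with $k$. For $1\le k\le K$ it follows that

$$\frac{s_k}{n_k}\le\frac{2^m}{n_K}\lesssim\sqrt m,\qquad\frac{s_k}{n_k}\le\frac m{m-2k+1},$$

the second bound by comparison with a geometric series. Also $n_k/n_{k-1}\le m/k$. For $k\le m/4$ this gives $\eta_k\lesssim\log(k+2)/k$. For $m/4<k\le K$, multiplying the two bounds gives

$$\eta_k^2\lesssim\frac{\log^2m}{\sqrt m\,(m-2k+1)},$$

and these terms sum to $O(m^{-1/2}\log^3m)$. This proves the claim.

By (6), there is therefore a constant $\theta\in(0,1]$ such that the sum of $\varepsilon(q,j)$, over those $j\le K$ with $H_{j-1}<\theta$, is at most $1/2$. No window is longer than $N$, so $g\ge1/N$ and $H_K\ge mn_K/N\ge\theta$. Given $k\le K$, let $k'$ be the least index at or above $k$ with $H_{k'}\ge\theta$. Lemma 4 gives

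$$H_k\ge H_{k'}\prod_{k<j\le k'}(1-\varepsilon(q,j))\ge\theta/2.\qquad\square$$

### No World Comes Too Early

**LEMMA 6.** *For $q\in P$ and $k\in\{0,1\}$, $\;a(q,k)\asymp m^{d(q)+k}$.*

*Proof.* The upper bound follows from Lemmas 5 and 3(b). For the lower bound define, for every $k$,

$$b(q,k)=\log\frac{m^{d(q)}n_k}{a(q,k)}.$$

Given that an element has position $j$ in the linear extension, its expected $F$-value is $Nj/(N+1)\ge j/2$. The $n_k$ elements $(q,S)$ with $|S|=k$ have distinct positions. So $a(q,k)\ge n_k/4$, that is,

$$b(q,k)\le d(q)\log m+\log4.\tag{7}$$

Let $q\ne0$, and choose $p<q$ with $d(p)=d(q)-1$. Let $x=(q,S)$ with $|S|=k\le K$, and put $t=4a(x)$. By Markov's inequality, $\Pr(u_x\le t)\ge1/2$. On this event some upper cover of $x$ has value at most $t$.

For a cover $(q',S)$, Lemma 2 bounds the probability of this by $5t/a(q',k)$. A cover $y=(q,S+i)$ lies above $z=(p,S+i)$. So (3), Lemma 2, (1), and Lemma 3(b) give

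$$\Pr(F(y)\le t)\le g(y)\,t\,\Pr\nolimits_{R-y}(F(z)\le t)\lesssim\frac{2^kt^2}{a(q,k+1)\,a(p,k+1)}.$$

Summing over the covers,

$$1\lesssim\sum_{q'>q}\frac{a(q,k)}{a(q',k)}+\frac{m\,2^k\,a(q,k)^2}{a(q,k+1)\,a(p,k+1)}.$$

One of the terms on the right is bounded below by a constant. Also $n_{k+1}/(mn_k)\ge1/(2k+2)$. Hence there is a constant $\Lambda>0$ such that, for each such $(q,k)$, at least one of the following holds:

$$b(q',k)-b(q,k)>(d(q')-d(q))(\log m-\Lambda)\quad\text{for some }q'>q,\tag{8}$$

$$b(q,k+1)+b(p,k+1)-2b(q,k)>-\Lambda(k+1).\tag{9}$$

Let $L$ be the least integer with $\Lambda(L+2D+1)\ge\log m$. For large $m$ we have $1\le L\le K$. Choose a point $(q,k)$ of $P\times\{0,\dots,L\}$ that maximizes

$$\beta(q,k)=b(q,k)-\Lambda\,d(q)(k+2D).$$

Suppose $q\ne0$ and $k<L$. If (8) holds, then

$$\beta(q',k)-\beta(q,k)>(d(q')-d(q))\big(\log m-\Lambda(k+2D+1)\big)>0.$$

If (9) holds, then

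$$\beta(q,k+1)+\beta(p,k+1)-2\beta(q,k)>2\Lambda(D-d(q))\ge0.$$

Both contradict maximality. So $q=0$ or $k=L$, and in either case (7) bounds the maximum by $\Lambda D+\log4$. Therefore $b$ is bounded above by a constant for $k\in\{0,1\}$. □

### Proofs of the Theorems

*Proof of Theorem 1.* Let $R^+=\{(p,S):S\ne\emptyset\}$, and put $v_p=\min_iF(p,\{i\})$. This is a concave function on $\mathcal O(R^+)$.

Since $v_p\ge F(p,\emptyset)$, Lemma 6 gives $Ev_p\gtrsim m^{d(p)}$. The upper end of the window of $(p,\emptyset)$ is the minimum of $v_p$ and the values $F(q,\emptyset)$ with $q>p$. Its mean is at most $2a(p,0)\lesssim m^{d(p)}$, whereas each $a(q,0)\gtrsim m^{d(p)+1}$. Lemma 2 therefore forces $Ev_p\lesssim m^{d(p)}$. Applying (1) once for each element of $P$, we get

$$E_{R^+}v_p\asymp m^{d(p)}.$$

The induced ordering is the order of the values $F(p,\emptyset)$. Fix a linear extension $\sigma$ of $P$. Let $t_p$ be the minimum of $v_q$ over all $q$ at or after $p$ in $\sigma$. Given a point of $\mathcal O(R^+)$, its extensions to $R$ that induce $\sigma$ are the points of the box $\prod_p[0,t_p]$ whose coordinates increase along $\sigma$.

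The $t_p$ are nondecreasing along $\sigma$, so sorting the coordinates of a point of the box gives another point of the box. The volume of these extensions thus lies between $\prod_pt_p/|P|!$ and $\prod_pt_p$. By Lemma 2, the part of $\mathcal O(R)$ that induces $\sigma$ has volume of order

$$V(R^+)\prod_pE_{R^+}t_p\ \asymp\ V(R^+)\,m^{\sum_pd(p)}\,m^{-\kappa(\sigma)}.$$

Listing $P$ by nondecreasing $d$ gives a linear extension with $\kappa=0$, and $\kappa$ is never negative. Dividing by the sum over $\sigma$ proves the theorem. □

*Proof of Theorem 2.* The first $A$-world $w$ of a linear extension $\sigma$ is a candidate. Every $v\le w$ comes no later than every $A$-world, so

$$\kappa(\sigma)\ge\sum_{v\le w}\max\{0,\,d(v)-d(A)\}.$$

This bound is attained for each candidate $w$. List first the worlds of distance less than $d(A)$, then the remaining worlds $v\le w$, then all others, arranging each block by nondecreasing distance. The result is a linear extension whose first $A$-world is $w$. Only the middle block contributes to $\kappa$, and each of its members $v$ contributes at most $d(v)-d(A)$.

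Theorem 1 now gives the formula. Nearest worlds are candidates, and the sum vanishes exactly when $w$ is nearest. Clauses (i)–(iii) follow by applying the formula to $C$ and to its complement. □

Theorem 3 needs one more lemma.

**LEMMA 7.** *Let $p\ne p'$ and $d(p)=d(p')$. The probability that $(p,S)$ precedes $(p',S)$ for every $S$ tends to zero as $m\to\infty$.*

*Proof.* Put $h=m^{d(p)+1}$ and $\delta=m^{-1/5}$. The $2m$ elements $(p,\{i\})$ and $(p',\{i\})$ are pairwise incomparable. Given the other coordinates, their values are therefore independent and uniform on their windows.

For each such element $x$, Lemma 6 gives $Eu_x\asymp h$ and $E\ell_x\le\sum_{z<x}a(z)\lesssim h/m$. By Lemma 2 and Markov's inequality, the conditions

$$\ell_x\le\delta h/2,\qquad\delta h\le u_x\le h/\delta$$

fail with probability $O(\delta)$. Call $i$ *good* if they hold for both $(p,\{i\})$ and $(p',\{i\})$. With probability $1-O(\delta)$, at least half the indices are good.

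For a good index, both values fall in $[\delta h/2,\delta h]$ with conditional probability at least $\delta^4/4$, and their two orders are then equally likely. The probability in the lemma is thus at most $O(\delta)+(1-\delta^4/8)^{m/2}$, which tends to zero. □

*Proof of Theorem 3.* A model on the graph is specified by the actual values of $X$ and the bystanders, together with the values $y_0,y_1$ of $Y_0,Y_1$. Up to isomorphism, its causal order depends only on whether $y_0=y_1$. Let $e_=$ and $e_{\ne}$ be the numbers of agreeing orderings in the two cases. We may assume that $Y$ has at least two values, and we first show that $e_{\ne}/e_=\to0$.

Take the actual value of $X$ to be 0. The causal order on the pairs of values of $X$ and $Y$ is generated by

$$(0,y_0)\le(0,y),\qquad(1,y_1)\le(1,y),\qquad(0,y)\le(1,y)\qquad\text{for all }y.$$

Let $P$ be this order when $y_1=y_0$. When $y_1\ne y_0$, interchange the names of $(1,y_0)$ and $(1,y_1)$. The order then contains the chain

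$$(0,y_0)<(0,y_1)<(1,y_0)<(1,y_1),$$

and it is exactly the order generated by $P$ and the one further relation $(0,y_1)<(1,y_0)$. Both of these elements have $d=1$ in $P$. So $e_{\ne}/e_=$ is a probability of the kind in Lemma 7, and $\lambda_m=\log(e_=/e_{\ne})\to\infty$.

The constraints concern only the probabilities of the models. The posterior is therefore uniform given the model, and its entropy is

$$H(X,Z_1,\dots,Z_m,Y_0,Y_1)+\log e_=-\lambda_m\,\mathrm{Prob}(Y_0\ne Y_1),$$

where $H$ denotes Shannon entropy. By subadditivity, the maximum makes $X$, the bystanders, and the pair $(Y_0,Y_1)$ independent. The distribution of the pair then maximizes $H(Y_0,Y_1)-\lambda_m\mathrm{Prob}(Y_0\ne Y_1)$ subject to the marginals $p_0$ and $p_1$.

The least possible value of $\mathrm{Prob}(Y_0\ne Y_1)$ is

$$\tau=1-\sum_y\min\{p_0(y),p_1(y)\}=\tfrac12\sum_y|p_1(y)-p_0(y)|.$$

It is attained by giving each pair $(y,y)$ the probability $\min\{p_0(y),p_1(y)\}$. If $Y$ has $l$ values, then $0\le H(Y_0,Y_1)\le2\log l$. Comparing the posterior with a distribution that attains $\tau$ gives

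$$0\le\mathrm{Prob}(Y_0\ne Y_1)-\tau\le\frac{2\log l}{\lambda_m}\to0.\qquad\square$$
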